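\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{innerassumption}{Assumption}
\newenvironment{namedassumption}[1]
  {\renewcommand\theinnerassumption{#1}\innerassumption}{\endinnerassumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Dp}{\mathcal{D}_+}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\texttt{loc}}
\newcommand{\glob}{\texttt{glob}}
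\allowdisplaybreaks

\title{The Necessity of Strong Parallel Trends\\ with a Continuous Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper asks which assumptions on selection identify the effect of changing the dose in a difference-in-differences design. Strong parallel trends is known to be sufficient. We prove a converse that covers every class of smooth selection rules compatible with homogeneous effects, and every way of using the distribution of the data. When effect heterogeneity is unrestricted, the average dose-response function is identified only if strong parallel trends holds. The same is true of a dose group's causal response at its own dose, if the dose is discrete or the response is wanted in two or more periods. With a continuous dose and one period, there is exactly one family of exceptions, in which the slope of a unit's log dose density is affine in its marginal gain. For this family we obtain the causal response in closed form. The only Roy models it contains are continuous logits.
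\end{abstract}

\section{Introduction}

Many difference-in-differences (DiD) studies compare units that received different amounts of a treatment. Hospitals face larger or smaller subsidies, districts raise spending by more or less, and trainees stay in a program for weeks or for months. The policy question is usually what a little more of the treatment would do.

\citet{cgbs}, henceforth CGBS, show that parallel trends does not answer this question. Comparisons across doses contain a selection bias, because units that took different doses may benefit differently from any given dose. CGBS remove the bias with an assumption they call strong parallel trends, which excludes selection into doses on the basis of gains. They warn that it is often implausible, and they note that many assumptions lie between the two versions of parallel trends.

Can one of those assumptions do the same job? Strong parallel trends is plainly needed for comparisons of \emph{mean} outcome changes to trace out the dose-response function. But the data contain more than means. Selection on gains also affects the dispersion and shape of outcomes at each dose, and a researcher with a model of how doses are chosen might use these features to undo the bias. To know whether strong parallel trends is necessary, one has to consider all such models and all such corrections at once.

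We do so in this paper. We (a) prove that strong parallel trends is necessary for identifying the average dose-response function or its slope, (b) find all selection rules that can identify a dose group's causal response at its own dose, and (c) show that the rules in (b) reduce to no selection once the dose is discrete or the target is an event study. Table \ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{Selection Rules Compatible with Identification under Parallel Trends}\label{tab:summary}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Target & Rules & Result\\
\midrule
$ATT(d|d)$ & any & CGBS, Theorem 3.1\\
$ATT(d)$ or $ACRT(d)$ & no selection & Theorems \ref{thm:glob} and \ref{thm:discrete}\\
$ACRT(d|d)$, continuous dose, one period & marginal-gain rules & Theorem \ref{thm:loc}\\
$ACRT(d_j|d_j)$, discrete dose & no selection & Theorem \ref{thm:discrete}\\
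$ACRT_t(d|d)$ in two or more periods & no selection & Theorem \ref{thm:mp}\\
\bottomrule
\end{tabular}
\end{table}

A \emph{selection rule} gives the distribution of a treated unit's dose as a function of its entire dose-response curve. An assumption on selection is a class of rules. We ask only that the rules be smooth and that the class be \emph{flexible}, meaning that it can produce any dose distribution when effects are homogeneous. Rules need not be parametric, monotone, or derived from optimization. The distribution of dose-response curves is unrestricted.

The exceptional rules, which we call \emph{marginal-gain rules}, make the slope of a unit's log dose density equal to $a(d)+\kappa(d)\tau'(d)$. Here $\tau'(d)$ is the unit's marginal gain and $\kappa$ is the intensity of selection. Given $\kappa$, the causal response is a weighted average of quantile slopes of the outcome change. No instrument is needed, and $a$ can be unknown. Adding any other smooth rule to this class destroys identification. The case $\kappa=0$ shows that no relaxation of ``no selection on gains'', however slight, identifies causal responses.

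The necessity proofs start from an arbitrary rule. We construct heterogeneous populations that follow the rule and yet generate exactly the data of a homogeneous effect plus independent noise. Identification requires all of these populations to be free of selection bias. This forces the way selection responds to gains to obey the product rule of calculus. On smooth functions only multiples of the derivative obey the product rule, and on a finite set of doses only the zero operator does. That is why the exception exists, and why it needs a continuous dose.

Our results concern restrictions on selection alone. Instruments, excluded covariates, and restrictions such as rank invariance supply other information and are not covered.

\medskip
\noindent\textbf{Related Literature:} The closest paper is CGBS, whose framework we use and to whose Theorem 3.3 we give a converse; see also \citet{fricke}. Later work bounds the selection term. \citet{yu} does so for the within-cohort slope in staggered designs, and \citet{zhang} for average derivatives under a bound on odds ratios. \citet{ghanem} give necessary and sufficient conditions for ordinary parallel trends to hold across classes of selection mechanisms. They ask when the DiD estimand is valid, whereas we ask when any estimand is. \citet{breunig} characterizes when an information restriction involving covariates is equivalent to unconfoundedness.

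We also relate to work on selection models. \citet{heckman-honore} show that the identification of the Roy model from a single cross section rests on distributional assumptions. \citet{wu-xin} recover potential outcome distributions for a given selection function when outcomes are independent across alternatives, which cannot hold for neighboring doses. With continuous treatments, \citet{garen} and \citet{florens} use instruments, and \citet{hoderlein-sasaki} give necessary and sufficient conditions on an instrumental first stage. The form of our Corollary \ref{cor:roy} recalls \citet{chamberlain}, who singles out the logit in binary panel models, although the model and the proof are different. We know of no earlier characterization of the selection rules that identify dose effects without instruments.

The sufficiency half of our analysis uses familiar tools. It differentiates a conditional mean as in \citet{price}, and it undoes selection by exponential tilting as in \citet{robins} and \citet{franks}. The same exponential average appears in the identity of \citet{jarzynski}. Section \ref{sec:est} combines the LINEX loss \citep{zellner} with the weights of \citet{yitzhaki}.

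\section{Motivating Alternatives to Strong Parallel Trends}\label{sec:motivation}

In their analysis of a Medicare reform, CGBS estimate level effects that first rise and then fall with the dose. Read as causal responses, the negative slopes conflict with a two-factor model of hospital production, and this leads them to doubt strong parallel trends. A researcher in that position would like to replace the assumption with a model of selection.

A version of the schooling model in \citet{card} suggests that this might work. Let a unit's gain from dose $d$ be $\tau(d)=Ad-\gamma_1d^2/2$ and its cost be $Cd+\gamma_2d^2/2$, where $\gamma=\gamma_1+\gamma_2>0$. Let $A$ be normal and $C\sim N(\bar c,\sigma^2)$, independent of each other and of the untreated trend. The unit chooses $D=(A-C)/\gamma$. Given $A$, the log density of $D$ has slope
\begin{align}\label{eq:card}
-\kappa(\bar c+\gamma_2d)+\kappa\tau'(d),\qquad \kappa=\gamma/\sigma^2 .
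\end{align}
Strong parallel trends fails. The slope of the mean outcome change $\Delta Y$ exceeds the causal response by
\begin{align*}
d\,\frac{\partial\E[A|D=d]}{\partial d}=\kappa\,d\,\Var(A|D)=\frac{\kappa}{2}\,\frac{\partial\Var(\Delta Y|D=d)}{\partial d}.
\end{align*}
A researcher who knows $\kappa$ can therefore read the selection bias off the heteroskedasticity of $\Delta Y$.

This correction uses a particular selection rule and a one-dimensional normal model of heterogeneity. Our question is which rules still permit a correction once the model of heterogeneity is dropped.

\section{Baseline Case: A Continuous Dose and Two Periods}\label{sec:baseline}

No unit is treated in period 1. In period 2, a unit receives a dose $D\in\{0\}\cup\Dp$, where $\Dp=[d_L,d_U]$ and $0<d_L<d_U<\infty$. Potential outcomes are $Y_t(d)$. We write
\begin{align*}
\tau(d)=Y_2(d)-Y_2(0)\qquad\text{and}\qquad U=Y_2(0)-Y_1(0)
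\end{align*}
for a unit's dose-response curve and its untreated trend. Expectations among treated units are denoted by $\E_+$. Let $\A=C^1(\Dp)$, with norm $\|\tau\|=\sup|\tau|+\sup|\tau'|$. We identify numbers with constant functions.

\subsection{Target Parameters and Selection Rules}

We study the parameters defined by CGBS:
\begin{align*}
ATT(d|d)&=\E[\tau(d)|D=d], & ATT(d)&=\E_+[\tau(d)],\\
ACRT(d|d)&=\E[\tau'(d)|D=d], & ACRT(d)&=\E_+[\tau'(d)].
\end{align*}
Those on the left are local to dose group $d$. Those on the right are global, in that they refer to all treated units. The scalar summaries are $ACRT^{\loc}=\E_+[ACRT(D|D)]$ and $ACRT^{\glob}=\E_+[ACRT(D)]$.

Fix a nonempty, open, convex set $\cT\subseteq\A$ of curves that the researcher regards as possible. It can be all of $\A$, the curves with positive slope, or an arbitrarily small ball around a known curve. Call $f\in\A$ a \emph{dose density} if $f>0$ and $\int f=1$.

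A \emph{smooth selection rule} is a continuously Fr\'echet differentiable map $\pi:\cT\to\A$ such that each $\pi(\tau)$ is a dose density. We write $\pi(d|\tau)$ for its value at $d$, and we call
\begin{align*}
s(d|\tau)=\frac{\partial\log\pi(d|\tau)}{\partial d}
\end{align*}
its \emph{score}. The score determines the rule. A rule has \emph{no selection} if it does not depend on $\tau$.

An assumption on selection is a nonempty class $\cR$ of smooth rules. We call $\cR$ \emph{flexible} if, for every $\tau\in\cT$ and every dose density $f$, some $\pi\in\cR$ has $\pi(\tau)=f$. In words, the assumption never lets the dose distribution alone refute a homogeneous effect. We call $\cR$ \emph{closed under tilting} if it contains $\pi^q(\tau)=q\pi(\tau)/\int q\pi(\tau)$ whenever $\pi\in\cR$ and $q\in\A$ is positive. Such a class is flexible. One example describes a researcher who knows exactly how gains shift the odds of different doses, but not how popular each dose is.

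Any class that contains all no-selection rules is also flexible. Smooth rules include the mixed logits
\begin{align*}
\pi(d|\tau)=\int\frac{\exp\{\lambda(\tau(d)-c(d))\}}{\int\exp\{\lambda(\tau(l)-c(l))\}\dd l}\,M(\mathrm{d}\lambda,\mathrm{d}c)
\end{align*}
for any distribution $M$ with bounded support in $\R\times\A$. These are Roy models with heterogeneous cost functions and a logit tremble, which can be arbitrarily small.

\subsection{Identification under Restrictions on Selection}

We maintain the following assumptions.

\begin{assumption}[Design]\label{ass:design}
The distribution of $(Y_1,Y_2,D)$ is observed, where $Y_1=Y_1(0)$ and $Y_2=Y_2(D)$. Also, $0<\mathbb{P}(D=0)<1$ and $\E|U|<\infty$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{ass:het}
Among treated units, $(\tau,U)$ has a compactly supported distribution on $\cT\times\R$, which is otherwise unrestricted.
\end{assumption}

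\begin{assumption}[Selection]\label{ass:sel}
For some $\pi\in\cR$, the density of $D$ given $(\tau,U)$ and $D>0$ is $\pi(\tau)$.
\end{assumption}

\begin{namedassumption}{PT}[Parallel Trends]\label{ass:pt}
$\E[U|D=d]=\E[U|D=0]$ for all $d\in\Dp$.
\end{namedassumption}

Under Assumption \ref{ass:design}, a treated unit's outcome change is $\Delta Y=U+\tau(D)$. Assumption \ref{ass:sel} leaves two things free: who is treated at all, and how the dose is related to outcome levels. Among the treated, $D$ has density $f=\E_+[\pi(\tau)]$. We always use the versions of conditional expectations given by $\E[\,\cdot\,|D=d]=\E_+[\,\cdot\,\pi(d|\tau)]/f(d)$.

A \emph{structure} is a joint distribution of potential outcomes and doses that satisfies these four assumptions. A parameter is \emph{identified under $\cR$} if any two structures with the same distribution of $(Y_1,Y_2,D)$ give it the same value. This definition allows any use of the data.

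\subsubsection{Global parameters}

\begin{namedassumption}{SPT}[Strong Parallel Trends]\label{ass:spt}
For all $d\in\{0\}\cup\Dp$,
\begin{align*}
\E[Y_2(d)-Y_1(0)|D>0]=\E[Y_2(d)-Y_1(0)|D=d].
\end{align*}
\end{namedassumption}

We do not maintain Assumption \ref{ass:spt}. Theorem 3.3 of CGBS states that it implies $ATT(d)=\E[\Delta Y|D=d]-\E[\Delta Y|D=0]$. Our first result is the converse. Proofs are collected in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:glob}
Let $\cR$ be a flexible class of smooth rules. The following are equivalent.
\begin{itemize}
\item[(a)] The function $ATT(d)$ is identified under $\cR$.
\item[(b)] The function $ACRT(d)$ is identified under $\cR$.
\item[(c)] Every rule in $\cR$ has no selection.
\item[(d)] Every structure satisfies Assumption \ref{ass:spt}.
\end{itemize}
\end{theorem}

Thus, whenever a flexible assumption on selection identifies the dose-response function by some method, it implies strong parallel trends, and the simple comparison of means was already correct. Variances, quantiles, and the shape of the dose density cannot extend the set of cases in which these parameters are identified. Because $\cT$ can be small, this remains true if effects are known to be increasing in the dose or nearly homogeneous.

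\subsubsection{Local parameters}

The answer for $ACRT(d|d)$ is different. For a continuous function $\kappa$ on $\Dp$, let $\cR_\kappa$ be the class of all rules with
\begin{align}\label{eq:mg}
s(d|\tau)=a(d)+\kappa(d)\tau'(d)\qquad\text{for some continuous }a.
\end{align}
These are the \emph{marginal-gain rules}. They are smooth, and each $\cR_\kappa$ is closed under tilting. The class $\cR_0$ consists of the no-selection rules. A constant $\kappa$ gives the continuous logit, $\pi(d|\tau)\propto q(d)e^{\kappa\tau(d)}$ \citep{dagsvik}. The score in \eqref{eq:card} also has this form.

\begin{theorem}\label{thm:loc}
Let $\cR$ be a flexible class of smooth rules.
\begin{itemize}
\item[(a)] If the function $ACRT(d|d)$ is identified under $\cR$, then every rule in $\cR$ is a marginal-gain rule.
\item[(b)] For every continuous $\kappa$, the function $ACRT(d|d)$ is identified under $\cR_\kappa$.
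\item[(c)] Let $\cT=\A$. If $\cR$ strictly contains some $\cR_\kappa$, then the function $ACRT(d|d)$ is not identified under $\cR$. Hence a class that is closed under tilting identifies it if and only if the class equals some $\cR_\kappa$.
\end{itemize}
\end{theorem}

Part (a) is the central result of the paper. At the outset, the score at dose $d$ can be any smooth functional of the whole curve $\tau$. Identification rules out dependence on the level of the gain, dependence on marginal gains at other doses, and any nonlinearity in the marginal gain at $d$. Part (b) shows that nothing further is ruled out. Strong parallel trends is therefore not necessary for this one parameter, and part (c) lists its possible replacements.

To describe what they identify, let $h_k(y)=(1-e^{-ky})/k$, with $h_0(y)=y$, and define
\begin{align*}
\Lambda(k,d)=\frac{\partial\E[h_k(\Delta Y)|D=d]/\partial d}{\E[e^{-k\Delta Y}|D=d]}.
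\end{align*}
At $k=0$, this is the usual slope of $\E[\Delta Y|D=d]$. Otherwise, it is the slope of the certainty equivalent $-k^{-1}\log\E[e^{-k\Delta Y}|D=d]$. Let $Q(u,d)$ be the $u$th quantile of $\Delta Y$ given $D=d$. Call a distribution of the data \emph{regular} if $0<\mathbb{P}(D=0)<1$, $\E|\Delta Y|<\infty$, treated doses have a dose density, and $Q\in C^1([0,1]\times\Dp)$.

\begin{theorem}\label{thm:formula}
\
\begin{itemize}
\item[(a)] In any structure whose rule belongs to $\cR_\kappa$, for all $k\in\R$ and $d\in\Dp$,
\begin{align}\label{eq:bias}
\Lambda(k,d)=ACRT(d|d)+\underbrace{(\kappa(d)-k)\,\frac{\Cov\big(h_k(\Delta Y),\tau'(d)\,\big|\,D=d\big)}{\E[e^{-k\Delta Y}|D=d]}}_{\text{selection bias}}.
\end{align}
In particular, $ACRT(d|d)=\Lambda(\kappa(d),d)$.
\item[(b)] Let $\cT=\A$. For every regular distribution and every continuous $\kappa$, some structure with a rule in $\cR_\kappa$ generates that distribution. In that structure,
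\begin{align}\label{eq:quantile}
ACRT(d|d)=\frac{\int_0^1e^{-\kappa(d)Q(u,d)}\,\partial_dQ(u,d)\dd u}{\int_0^1e^{-\kappa(d)Q(u,d)}\dd u}.
\end{align}
\end{itemize}
\end{theorem}

Without selection, the causal response weights all quantile slopes equally. Positive selection moves weight toward the lower quantiles. Part (b) also shows that regular data cannot refute any value of $\kappa$, so the intensity has to come from outside the design. If it is only known to lie in an interval $K$, the sharp identified set for $ACRT(d|d)$ is $\{\Lambda(k,d):k\in K\}$. Even for $K=\R$, this set lies between the smallest and largest quantile slopes. It is a single point when the dose shifts only the location of $\Delta Y$.

One might hope that a scalar summary is easier to identify than a function, or that other models of optimizing behavior would serve as well as the logit. The next two results address these possibilities.

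\begin{corollary}\label{cor:summary}
Let $\cR$ be closed under tilting. If $ACRT^{\glob}$ is identified, every rule in $\cR$ has no selection. If $ACRT^{\loc}$ is identified, every rule in $\cR$ is a marginal-gain rule.
\end{corollary}

Call $\pi$ a \emph{Roy rule} if there is a random cost function $C(\cdot)$ such that, for every $\tau\in\cT$, $\pi(\tau)$ is the density of a maximizer of $\tau(d)-C(d)$, the maximum being finite.

\begin{corollary}\label{cor:roy}
If a flexible class of smooth rules identifies the function $ACRT(d|d)$, then every Roy rule in it has the form $\pi(d|\tau)\propto q(d)e^{\kappa\tau(d)}$ with a constant $\kappa\ge0$.
\end{corollary}

\begin{remark}[Stronger assumptions on untreated outcomes]
The pairs of structures in our necessity proofs can be given identical pre-treatment histories of any length, so pre-periods do not help. Suppose also that the rules in $\cR$ are unchanged when a constant is added to $\tau$, as in the mixed logits above. Then the noise in the benchmark of Lemma \ref{lem:imitate} can be moved from $U$ into $\tau$. For such classes, Theorems \ref{thm:glob} and \ref{thm:loc}(a) hold even if $U=0$ is known, so that each unit's effect at its own dose is observed.
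\end{remark}

\section{A DiD Regression for Marginal-Gain Selection}\label{sec:est}

Among treated units, the two-way fixed effects (TWFE) coefficient is the least squares slope of $\Delta Y$ on $D$. CGBS show that it averages causal responses together with selection bias. Under a constant intensity $\kappa$, changing the loss function removes the bias. Let $\ell_\kappa(y)=\int_0^yh_\kappa(x)\dd x$, which is the LINEX loss, and define
\begin{align*}
(\alpha_\kappa,\beta_\kappa)=\arg\min_{\alpha,\beta}\ \E_+[\ell_\kappa(\Delta Y-\alpha-\beta D)].
\end{align*}

\begin{proposition}\label{prop:linex}
In any structure whose rule belongs to $\cR_\kappa$ with $\kappa$ constant, $\beta_\kappa=\int w(l)\,ACRT(l|l)\dd l$. The weights are nonnegative, integrate to one, and satisfy
\begin{align*}
w(l)\ \propto\ \E_+\big[(D-\E_+[D])\mathbf{1}\{D\ge l\}\big]\cdot\E\big[e^{-\kappa(\Delta Y-\alpha_\kappa-\beta_\kappa l)}\big|D=l\big].
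\end{align*}
\end{proposition}

At $\kappa=0$, this is TWFE. For other values, the sample analog solves a smooth convex problem in two parameters and needs no bandwidth. Plotting it against $\kappa$ shows how a conclusion depends on the intensity of selection. As with TWFE, the weights need not equal the dose density. To target $ACRT^{\loc}$, one should instead average $\Lambda(\kappa,D)$ over treated units.

\section{Extensions}\label{sec:ext}

\subsection{Multi-valued discrete treatments}

Let $\Dp=\{d_1<\dots<d_J\}$ with $J\ge2$. Take $\A=\R^J$ with the maximum norm, and read integrals over doses as sums. For $j\ge2$, causal responses are defined by replacing $\tau'(d_j)$ with $(\tau(d_j)-\tau(d_{j-1}))/(d_j-d_{j-1})$. Smoothness now means only that choice probabilities are positive and continuously differentiable, as in multinomial probit and nested logit models.

\begin{theorem}\label{thm:discrete}
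With a discrete dose and a flexible class of smooth rules, statements (a)--(d) of Theorem \ref{thm:glob} are equivalent to each other and to the identification of $ACRT(d_j|d_j)$, $j=2,\dots,J$.
\end{theorem}

So discrete and continuous doses are not interchangeable. With a discrete dose, even the logit fails.

\subsection{Multiple periods and event studies}

Return to a continuous dose, and suppose that a cohort is observed in $T\ge2$ periods after treatment. Now $\tau=(\tau_1,\dots,\tau_T)$ ranges over $\cT=\A^T$, the trend $U$ is in $\R^T$, and rules map $\A^T$ to $\A$. Parallel trends holds in every period, and the joint distribution of all outcomes and the dose is observed. Let $ACRT_t(d|d)=\E[\tau_t'(d)|D=d]$.

\begin{theorem}\label{thm:mp}
Let $\cR$ be a flexible class of smooth rules, and let $w\in\R^T$ be nonzero.
\begin{itemize}
\item[(a)] If the function $\sum_tw_tACRT_t(d|d)$ is identified, then every rule in $\cR$ has score $a(d)+\kappa(d)\sum_tw_t\tau_t'(d)$ for some continuous $a$ and $\kappa$. The class of all such rules with a given $\kappa$ identifies it.
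\item[(b)] The functions $ACRT_t(d|d)$ are identified for two different periods $t$ if and only if every rule in $\cR$ has no selection.
\end{itemize}
\end{theorem}

If units select on a discounted sum of gains, the causal response of that sum can be identified, but no differently weighted average can. An event study of causal responses needs strong parallel trends.

\subsection{The role of the maintained conditions}

\emph{Flexibility} cannot be dropped, because a fully known rule can encode the distribution of $\tau$ in the dose density. To see this, let $\phi_n(\tau)$ list the sines and cosines of all rational linear combinations of the values of $\tau$ at rational doses. Let $e_n\in\A$ be nonzero, orthogonal, and integrate to zero. For small enough $c_n>0$, the rule $\pi(\tau)=(d_U-d_L)^{-1}+\sum_nc_n\phi_n(\tau)e_n$ is smooth. The dose density then reveals every $\E_+[\phi_n(\tau)]$, and hence the distribution of $\tau$.

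\emph{Smoothness} excludes doses that solve a first-order condition exactly, and we do not classify all such rules. The leading case, with an additive shock to marginal cost, fails for a direct reason. Let $C$ and $\tilde C$ be independent draws from any known, bounded, continuous distribution. Set $X=x_0-\tilde C$ for a large constant $x_0$, $U=0$, and
\begin{align*}
\tau(d)=\lambda(d-X)-(d-X)^2/2-\tilde\lambda\tilde C-\tilde C^2/2 .
\end{align*}
A unit with cost $(\lambda+C)d$, where $\lambda$ is unknown, chooses $D=x_0-C-\tilde C$. Its outcome change is $\Delta Y=-\lambda C-\tilde\lambda\tilde C-(C^2+\tilde C^2)/2$. Exchanging $\lambda$ and $\tilde\lambda$ leaves the distribution of the data unchanged, but it changes $ACRT(d|d)=\lambda+(x_0-d)/2$.

\emph{Compact support} makes our necessity results stronger, but Theorem \ref{thm:loc}(b) does need some restriction on tails. Take $C$ and $\tilde C$ standard normal in the last example, and keep the units with $D\in\Dp$. Both structures then have rules in $\cR_1$, and $\E[e^{-\Delta Y}|D=d]$ is infinite.

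Finally, identification here means identification at every structure. We do not claim that a nonidentifying class is uninformative for every data set. The failures we exhibit occur where a causal reading looks safest, at data that are consistent with a homogeneous effect and homoskedastic noise.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Populations That Imitate a Homogeneous Effect}

This subsection treats continuous and discrete doses together. Let $L\eta=\eta'$ in the continuous case. In the discrete case, let $(L\eta)(d_j)=(\eta(d_j)-\eta(d_{j-1}))/(d_j-d_{j-1})$, and read identities involving $L$ at $j\ge2$. In both cases, $L$ is bounded and its kernel is the constants. Products of functions are pointwise. We refer to \emph{case \loc} when $ACRT(d|d)$ is identified and to \emph{case \glob} when $ACRT(d)$ is.

Fix a flexible class $\cR$, a rule $\pi\in\cR$, and a curve $\tau_0\in\cT$. Put $f_0=\pi(\tau_0)$ and define the bounded operator $\Pi$ on $\A$ by
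\begin{align*}
\Pi\eta=\nabla\pi(\tau_0)[\eta]/f_0,
\end{align*}
where $\nabla$ is the Fr\'echet derivative. Since densities integrate to one, $\int f_0\,\Pi\eta=0$. Therefore,
\begin{align}\label{eq:kernel}
L\Pi\eta=0\quad\text{implies}\quad\Pi\eta=0 .
\end{align}
Call $\pi$ \emph{shift invariant} if $\pi(\tau+c)=\pi(\tau)$ whenever $c\in\R$ and both curves lie in $\cT$.

Let $\nu$ be a random variable with a symmetric $C^\infty$ density $g$ supported in $[-1/8,1/8]$, and let $G$ be its distribution function. Fix $\xi$ in the open ball $\Xi=\{\xi\in\A:\|\xi-3/16\|<1/16\}$. Its values lie in $(1/8,1/4)$, so $G(-\xi)=0$ and $G(1-\xi)=1$.

Our population has two parts. One has mass $m$ and curves $\tau_0+\eps(\xi+\nu)$. The other has mass one and curves $\tau_0+\eps z_u$, with $u$ uniform on $[0,1]$. We choose the second part so that realized effects are uniformly distributed at every dose. Let $\mathcal{Z}=C([0,1];\A)$, with the supremum norm. For $z\in\mathcal{Z}$, define
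\begin{align}
F&=\int_0^1\pi(\tau_0+\eps z_v)\dd v+m\,\pi(\tau_0+\eps\xi),\nonumber\\
\Psi_u(z,m,\eps)&=Fz_u-\int_0^u\pi(\tau_0+\eps z_v)\dd v-m\,\pi(\tau_0+\eps\xi)\,G(z_u-\xi).\label{eq:Psi}
\end{align}
Throughout, $\|z\|<2$, and $|\eps|$ is small enough that the closed ball of radius $2|\eps|$ around $\tau_0$ lies in $\cT$.

The map $\Psi$ takes values in $\mathcal{Z}$ and is continuously differentiable. Indeed, multiplication in $\A$ is bounded and bilinear, and $\eta\mapsto G(\eta)$ is $C^1$ on $\A$ because $G$ is smooth. Moreover, a $C^1$ map applied at each $u$ defines a $C^1$ map on continuous paths, since each path has compact range.

\begin{lemma}\label{lem:imitate}
Let $\eps>0$, $m\ge0$, and $\Psi(z,m,\eps)=0$. Suppose that $m\,\pi(\tau_0+\eps\xi)\max g<F$ at every dose, and that either $m=0$ or $\pi$ is shift invariant. Then
\begin{align}
\int_0^1\pi(\tau_0+\eps z_u)\,Lz_u\dd u+m\,\pi(\tau_0+\eps\xi)\,L\xi&=0&&\text{in case \loc},\label{eq:locid}\\
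\int_0^1Lz_u\dd u+m\,L\xi&=0&&\text{in case \glob}.\label{eq:globid}
\end{align}
\end{lemma}

\begin{proof}
Give treated units the population just described, normalized by $1+m$, with $U=0$ and rule $\pi$. Its support is compact. If $m>0$, shift invariance gives all units in the first part the dose density $\pi(\tau_0+\eps\xi)$. So the dose density among the treated is $F/(1+m)$.

Fix $d$, and write $p=m\,\pi(d|\tau_0+\eps\xi)$ and $S(u)=\int_0^u\pi(d|\tau_0+\eps z_v)\dd v$. The equation $\Psi=0$ says that
\begin{align*}
F(d)\,z_u(d)-p\,G\big(z_u(d)-\xi(d)\big)=S(u).
\end{align*}
The function $y\mapsto F(d)y-pG(y-\xi(d))$ is strictly increasing. It equals $0=S(0)$ at $y=0$ and $F(d)-p=S(1)$ at $y=1$. Since $S$ is continuous and strictly increasing, $u\mapsto z_u(d)$ is an increasing bijection of $[0,1]$. It follows that
\begin{align*}
\mathbb{P}\big(\tau(d)\le\tau_0(d)+\eps z_u(d)\,\big|\,D=d\big)=\frac{S(u)+p\,G(z_u(d)-\xi(d))}{F(d)}=z_u(d).
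\end{align*}
Hence, given $D=d$, $\Delta Y$ is uniform on $[\tau_0(d),\tau_0(d)+\eps]$.

Now consider a benchmark in which every treated unit has the curve $\tau_0+\eps/2$, and $U$ is uniform on $[-\eps/2,\eps/2]$. By flexibility, some rule in $\cR$ gives this curve the dose density $F/(1+m)$. In both structures, let half of the units be untreated with $U=0$, and let $Y_1=0$ for everyone. Both satisfy Assumption \ref{ass:pt}, and they generate the same data.

In the benchmark, both causal responses equal $L\tau_0$. In the first structure, $ACRT(d|d)-L\tau_0$ is $\eps/F$ times the left side of \eqref{eq:locid}, and $ACRT(d)-L\tau_0$ is $\eps/(1+m)$ times the left side of \eqref{eq:globid}. Identification makes the relevant difference zero.
\end{proof}

\begin{lemma}\label{lem:shift}
In either case, $\Pi1=0$ and $\pi$ is shift invariant.
\end{lemma}

\begin{proof}
Set $m=0$. At $\eps=0$, the path $z_u=u$ solves $\Psi=0$, and the derivative of $\Psi$ in $z$ is multiplication by $f_0$, which is invertible. The implicit function theorem gives a solution that is $C^1$ in $\eps$ near zero. Differentiating \eqref{eq:Psi} at $\eps=0$ yields
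\begin{align*}
z_u=u+\tfrac{\eps}{2}(u^2-u)\,\Pi1+o(\eps)\qquad\text{in }\mathcal{Z}.
\end{align*}
The left sides of \eqref{eq:locid} and \eqref{eq:globid} are therefore $-\frac{\eps}{12}f_0L\Pi1+o(\eps)$ and $-\frac{\eps}{12}L\Pi1+o(\eps)$. By Lemma \ref{lem:imitate}, $L\Pi1=0$, and so $\Pi1=0$ by \eqref{eq:kernel}. This holds at every $\tau_0$, and $\cT$ is convex, so $\pi$ is shift invariant.
\end{proof}

\begin{lemma}\label{lem:linear}
Suppose that case \loc\ or case \glob\ holds. Let $\eps>0$ satisfy $\eps\|\Pi\|\le1$, and put $r=\pi(\tau_0+\eps\xi)/f_0$. There is a unique $\zeta\in\mathcal{Z}$ such that
\begin{align}\label{eq:zeta}
\zeta_u=r\big(G(u-\xi)-u\big)+\eps\Big(\int_0^u\Pi\zeta_v\dd v-u\int_0^1\Pi\zeta_v\dd v\Big).
\end{align}
Its average $Z=\int_0^1\zeta_u\dd u$ satisfies
\begin{align}\label{eq:exact}
LZ+rL\xi=0\ \text{ in case \loc},\qquad LZ+L\xi=0\ \text{ in case \glob}.
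\end{align}
Moreover, with $B(\eta)=\frac12\Pi(\eta^2)-\eta\,\Pi\eta$, for every $\eta\in\A$,
\begin{align}\label{eq:quad}
LB(\eta)+(\Pi\eta)L\eta=0\ \text{ in case \loc},\qquad LB(\eta)=0\ \text{ in case \glob}.
\end{align}
\end{lemma}

\begin{proof}
Let $(R\zeta)_u$ denote the expression that multiplies $\eps$ in \eqref{eq:zeta}. It equals $(1-u)\int_0^u\Pi\zeta_v\dd v-u\int_u^1\Pi\zeta_v\dd v$, so $\|R\|\le\|\Pi\|/2$. Thus $I-\eps R$ is invertible, and \eqref{eq:zeta} has a unique solution.

By Lemma \ref{lem:shift}, $\pi$ and $\nabla\pi$ take the same values at $\tau_0+\eps u$ as at $\tau_0$. Hence $z_u=u$ solves $\Psi(z,0,\eps)=0$, and the derivative of $\Psi$ in $z$ at this point is $f_0(I-\eps R)$. For fixed $\eps$ and $\xi$, the implicit function theorem gives a solution $z(m)$ that is $C^1$ near $m=0$. Since $\partial\Psi_u/\partial m=-f_0r(G(u-\xi)-u)$ at that point, the derivative of $z(m)$ at zero is $\zeta$. Lemma \ref{lem:imitate} applies for all small $m\ge0$. Differentiating \eqref{eq:locid} or \eqref{eq:globid} from the right at $m=0$, where $Lz_u=0$, gives \eqref{eq:exact}.

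Next, let $\eps\to0$ with $\xi$ fixed. Because $\xi+\nu$ lies in $[0,1]$ and $\E[\nu]=0$,
\begin{align*}
\int_0^1\big(G(u-\xi)-u\big)\dd u=\tfrac12-\xi,\qquad
\int_0^1\big(\tfrac12-v\big)G(v-\xi)\dd v=\tfrac12\big(\xi^2-\xi+\E[\nu^2]\big).
\end{align*}
Also, $r=1+\eps\Pi\xi+o(\eps)$ and $\zeta_v=G(v-\xi)-v+O(\eps)$. Therefore,
\begin{align*}
Z&=r\big(\tfrac12-\xi\big)+\eps\,\Pi\int_0^1\big(\tfrac12-v\big)\zeta_v\dd v\\
&=\tfrac12-\xi+\eps\Big[\big(\tfrac12-\xi\big)\Pi\xi+\tfrac12\Pi(\xi^2-\xi)\Big]+o(\eps)\\
&=\tfrac12-\xi+\eps B(\xi)+o(\eps),
\end{align*}
where the first equality integrates \eqref{eq:zeta}, and the second uses the expansions and $\Pi1=0$. The terms of order $\eps$ in \eqref{eq:exact} give \eqref{eq:quad} for $\eta\in\Xi$. The left sides of \eqref{eq:quad} are quadratic in $\eta$ and $\Xi$ is open, so the identities extend to all of $\A$.
\end{proof}

We also use a standard fact about derivations.

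\begin{lemma}\label{lem:derivation}
Let the dose be continuous. If $\delta:\A\to C(\Dp)$ is bounded and linear and $\delta(\eta^2)=2\eta\,\delta\eta$ for all $\eta$, then $\delta\eta=\kappa\eta'$ for some continuous $\kappa$.
\end{lemma}

\begin{proof}
Polarization gives $\delta(\eta\chi)=\eta\,\delta\chi+\chi\,\delta\eta$. Let $\kappa$ be the image of the function $d\mapsto d$. By induction, the claim holds for polynomials, and these are dense in $\A$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:baseline}}

\subsection*{Proof of Theorem \ref{thm:glob}}

\begin{proof}
Statement (a) implies (b) by differentiation. Under (c), $D$ is independent of $(\tau,U)$ among the treated. This gives the equation in Assumption \ref{ass:spt} for $d\in\Dp$, and Assumption \ref{ass:pt} gives it for $d=0$. So (c) implies (d). That (d) implies (a) is Theorem 3.3 of CGBS.

Suppose that (b) holds. By \eqref{eq:quad}, $B(\eta)$ is a constant function for every $\eta$. By polarization, so is
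\begin{align*}
c(\eta,\chi)=\Pi(\eta\chi)-\eta\,\Pi\chi-\chi\,\Pi\eta .
\end{align*}
Expand $\Pi(\eta\chi\psi)$ once as $\Pi((\eta\chi)\psi)$ and once as $\Pi(\eta(\chi\psi))$. The terms $\eta\chi\Pi\psi+\eta\psi\Pi\chi+\chi\psi\Pi\eta$ cancel, which leaves
\begin{align*}
\psi\,c(\eta,\chi)+c(\eta\chi,\psi)=\eta\,c(\chi,\psi)+c(\eta,\chi\psi).
\end{align*}
Choosing $\psi$ outside the span of $1$ and $\eta$ shows that $c(\eta,\chi)=0$. By Lemma \ref{lem:derivation}, $\Pi\eta=b\eta'$ for a continuous $b$. Taking $\eta'=b$ in $\int f_0\Pi\eta=0$ gives $b=0$. Thus $\nabla\pi$ vanishes on the convex set $\cT$, which is (c).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:loc}}

\begin{proof}
For part (a), let $\delta\eta=(\Pi\eta)'$. Since $B(\eta)'=\frac12\delta(\eta^2)-\eta'\Pi\eta-\eta\,\delta\eta$, identity \eqref{eq:quad} reads $\delta(\eta^2)=2\eta\,\delta\eta$. By Lemma \ref{lem:derivation},
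\begin{align}\label{eq:local}
(\Pi\eta)'=\kappa\eta'
\end{align}
for a continuous $\kappa$, which so far may depend on $\tau_0$.

To show that it does not, we return to the exact identity \eqref{eq:exact}. Fix $\eps$ as in Lemma \ref{lem:linear} with $\eps\sup|\kappa|\le1/5$. This choice does not depend on $\xi\in\Xi$. Fix a dose $d$, evaluate all functions at $d$, and write
\begin{align*}
x=\eps\kappa,\qquad\rho=r'-xr\xi',\qquad H(u)=\int_0^u\zeta_v'\dd v+r\xi'G(u-\xi).
\end{align*}
Then $H(0)=0$ and $H(1)=Z'+r\xi'$. Differentiating \eqref{eq:zeta} with respect to the dose and using \eqref{eq:local},
\begin{align*}
\zeta_u'+r\xi'g(u-\xi)=r'\big(G(u-\xi)-u\big)+x\Big(\int_0^u\zeta_v'\dd v-uZ'\Big).
\end{align*}
In terms of $H$, this is
\begin{align*}
\frac{\mathrm{d}H}{\mathrm{d}u}-xH(u)=\rho\big(G(u-\xi)-u\big)-xuH(1).
\end{align*}
Multiply by $e^{-xu}$ and integrate over $[0,1]$. Because $e^{-x}+x\int_0^1ue^{-xu}\dd u=\int_0^1e^{-xu}\dd u$, we obtain
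\begin{align}\label{eq:factor}
Z'+r\xi'=N\rho,\qquad N=\frac{\int_0^1e^{-xu}\big(G(u-\xi)-u\big)\dd u}{\int_0^1e^{-xu}\dd u}.
\end{align}
Since $|G(u-\xi)-u|\le1$ and $\xi<1/4$, the numerator of $N$ is at least $\frac12-\xi-(e^{1/5}-1)>0$. So \eqref{eq:exact} gives $\rho=0$, that is, $r'/r=\eps\kappa\xi'$. By the definition of $r$,
\begin{align*}
s(\cdot|\tau_0+\eps\xi)=s(\cdot|\tau_0)+\eps\kappa\xi'\qquad\text{for all }\xi\in\Xi.
\end{align*}
Take $\xi=3/16+\eta/\eps$ and use shift invariance. This gives $s(\cdot|\tau_0+\eta)=s(\cdot|\tau_0)+\kappa\eta'$ whenever $\|\eta\|<\eps/16$. The score is therefore affine near every point of $\cT$. Its derivative is locally constant, and hence constant because $\cT$ is connected. This proves \eqref{eq:mg}.

Part (b) follows from Theorem \ref{thm:formula}(a). The proof of that theorem, given next, does not use the present one.

For part (c), suppose that $\cR$ identifies $ACRT(d|d)$ and contains $\cR_\kappa$ and a rule $\tilde\pi\notin\cR_\kappa$. By part (a), $\tilde\pi\in\cR_{\tilde\kappa}$, where $\tilde\kappa(d^*)\ne\kappa(d^*)$ for some $d^*$. Use $\tilde\pi$ with $U=0$ and $\tau(d)=Vd$, where $V$ is uniform on $[0,1]$. The density of $V$ given $D=d$ is positive and jointly $C^1$, so the data are regular. Also, $\Cov(h_k(Vd),V|D=d)>0$ because $h_k$ is strictly increasing and $d>0$. By \eqref{eq:bias}, $ACRT(d^*|d^*)\ne\Lambda(\kappa(d^*),d^*)$. By Theorem \ref{thm:formula}, a structure with a rule in $\cR_\kappa$ generates the same data and has $ACRT(d^*|d^*)=\Lambda(\kappa(d^*),d^*)$. This contradicts identification.

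Finally, the tilts of any one rule in $\cR_\kappa$ exhaust $\cR_\kappa$. So an identifying class that is closed under tilting contains some $\cR_\kappa$, and hence equals it.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:formula}}

\begin{proof}
For part (a), write $\E[h_k(\Delta Y)|D=d]=\E_+[\pi(d|\tau)h_k(U+\tau(d))]/f(d)$. Compact support allows differentiation under the expectation. With all moments conditional on $D=d$,
\begin{align}
\frac{\partial\E[h_k(\Delta Y)]}{\partial d}
&=\E[h_k'(\Delta Y)\tau'(d)]+\Cov\big(h_k(\Delta Y),s(d|\tau)\big)\nonumber\\
&=\E[h_k'(\Delta Y)]\,\E[\tau'(d)]+(\kappa(d)-k)\Cov\big(h_k(\Delta Y),\tau'(d)\big),\label{eq:price}
\end{align}
where the second equality uses \eqref{eq:mg} and $h_k'=1-kh_k$. Dividing by $\E[h_k'(\Delta Y)]=\E[e^{-k\Delta Y}]$ gives \eqref{eq:bias}.

For part (b), let $\lambda(d)$ be the right side of \eqref{eq:quantile}. Since $\E[h_k(\Delta Y)|D=d]=\int_0^1h_k(Q(u,d))\dd u$, it equals $\Lambda(\kappa(d),d)$. Define
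\begin{align*}
b(u,d)=\kappa(d)\int_0^ue^{\kappa(d)(Q(u,d)-Q(v,d))}\big(\partial_dQ(v,d)-\lambda(d)\big)\dd v .
\end{align*}
Then $b(0,d)=b(1,d)=0$, and $\partial_ub=\kappa\,(\partial_dQ+b\,\partial_uQ-\lambda)$ is continuous. For $v\in[0,1]$, let $u_v$ solve $u_v'(d)=b(u_v(d),d)$ with $u_v(d_L)=v$. For each $d$, the map $v\mapsto u_v(d)$ is a $C^1$ diffeomorphism of $[0,1]$. Denote its derivative by $J_v(d)$.

Let $\mu_0=\E[\Delta Y|D=0]$ and $\tau_v(d)=Q(u_v(d),d)-\mu_0$. The map $v\mapsto\tau_v$ is continuous into $\A$, so its range is compact. By the variational equation,
\begin{align*}
\frac{\partial\log J_v(d)}{\partial d}=\partial_ub(u_v(d),d)=\kappa(d)\big(\tau_v'(d)-\lambda(d)\big).
\end{align*}
Among the treated, give $(V,D)$ the density $f(d)J_v(d)$, where $f$ is the observed dose density, and set $\tau=\tau_V$ and $U=\mu_0$. Given $V$, the dose has score $f'/f-\kappa\lambda+\kappa\tau_V'$, so it follows a rule in $\cR_\kappa$. The marginal density of $D$ is $f$. Given $D=d$, the rank $u_V(d)$ is uniform, so $\Delta Y$ has quantile function $Q(\cdot,d)$.

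For untreated units, let $U$ have the observed distribution of $\Delta Y$. For all units, draw $Y_1$ from its observed distribution given $(D,\Delta Y)$. This structure satisfies Assumption \ref{ass:pt} and generates the data. Equation \eqref{eq:quantile} follows from part (a).
\end{proof}

\subsection*{Proof of Corollary \ref{cor:summary}}

\begin{proof}
The two structures in Lemma \ref{lem:imitate} have the same dose density. Hence identification of $ACRT^{\loc}$ gives \eqref{eq:locid} integrated over doses, and identification of $ACRT^{\glob}$ gives \eqref{eq:globid} integrated against $F$. We apply these facts to every tilt $\pi^q$. As $q$ varies, $f_0^q=\pi^q(\tau_0)$ ranges over all dose densities, and $\Pi^q\eta=\Pi\eta-\int f_0^q\Pi\eta$. So $\delta\eta=(\Pi^q\eta)'$ does not depend on $q$, and $\|\Pi^q\|\le2\|\Pi\|$.

The proof of Lemma \ref{lem:shift} now gives $\int f_0^q\,\delta1=0$ for all $q$. Thus $\delta1=0$, and all the tilts are shift invariant. The proof of Lemma \ref{lem:linear} then gives \eqref{eq:exact} and \eqref{eq:quad} for $\pi^q$, integrated against $f_0^q$. Write $\Gamma(\eta)=\frac12\delta(\eta^2)-\eta\,\delta\eta$.

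For $ACRT^{\loc}$, we get $\int f_0^q\,\Gamma(\eta)=0$ for all $q$. So $\Gamma=0$ and \eqref{eq:local} holds. Because the norms $\|\Pi^q\|$ are bounded, one $\eps$ serves for all $q$ in \eqref{eq:factor}. Tilting leaves $N$ unchanged and multiplies $r$, and hence $\rho$, by a positive constant. Thus $\int f_0^qN\rho=0$ for all $q$, which gives $\rho=0$. The proof of Theorem \ref{thm:loc}(a) then concludes as before.

For $ACRT^{\glob}$, we get $\int f_0^q\,\Gamma(\eta)=\Cov(\eta'(D),\Pi\eta(D))$, where $D$ has density $f_0^q$. Letting $f_0^q$ concentrate at one dose gives $\Gamma=0$, and hence \eqref{eq:local}. The covariance is then zero for every $q$. Take $\eta(d)=d^2$, and let $f_0^q$ concentrate equally at any two doses. Since $\eta'$ differs between them, $\Pi\eta$ must not. So $\Pi\eta$ is constant, and \eqref{eq:local} gives $\kappa=0$. By \eqref{eq:kernel}, $\Pi=0$ at every $\tau_0$.
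\end{proof}

\subsection*{Proof of Corollary \ref{cor:roy}}

\begin{proof}
Let $W(\tau)=\E[\max(\tau-C)-\max(\tau_0-C)]$. This function is finite and convex, and revealed preference gives $W(\tau+\eta)\ge W(\tau)+\int\eta\,\pi(\tau)$. So $\pi$ is a continuous selection of subgradients of $W$, and is therefore its derivative. It follows that $W$ is $C^2$, with a symmetric, positive semidefinite second derivative. By Theorem \ref{thm:loc}(a), when $D$ has density $f_0$, this second derivative at $\tau_0$ is
\begin{align*}
\int\chi f_0\,\Pi\eta=\Cov\Big(\chi(D),\int_{d_L}^D\kappa\eta'\Big)=\iint\Omega(x,y)\,\kappa(y)\,\chi'(x)\eta'(y)\dd x\dd y .
\end{align*}
Here $\Omega(x,y)=\Cov(\mathbf{1}\{D>x\},\mathbf{1}\{D>y\})$ is symmetric, and it is positive in the interior. Symmetry in $(\chi,\eta)$ forces $\kappa(x)=\kappa(y)$, and semidefiniteness forces $\kappa\ge0$. Integrating \eqref{eq:mg} gives the result.
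\end{proof}

\subsection{Proofs of Results in Sections \ref{sec:est} and \ref{sec:ext}}

\subsection*{Proof of Proposition \ref{prop:linex}}

\begin{proof}
The objective is strictly convex and coercive, so it has a unique minimizer. Let $\psi(d)=\E[h_\kappa(\Delta Y-\alpha_\kappa-\beta_\kappa d)|D=d]$. The first-order conditions say that $\psi(D)$ is uncorrelated with $D$ among the treated. Writing $\psi(D)=\psi(d_L)+\int\mathbf{1}\{D\ge l\}\psi'(l)\dd l$, we get
\begin{align*}
\int\E_+\big[(D-\E_+[D])\mathbf{1}\{D\ge l\}\big]\,\psi'(l)\dd l=0 .
\end{align*}
The expectation in this integral is positive for interior $l$. Applying \eqref{eq:price} with $k=\kappa$ to the curves $\tau(d)-\alpha_\kappa-\beta_\kappa d$ gives
\begin{align*}
\psi'(l)=\E\big[e^{-\kappa(\Delta Y-\alpha_\kappa-\beta_\kappa l)}\big|D=l\big]\big(ACRT(l|l)-\beta_\kappa\big).
\end{align*}
Substituting and solving for $\beta_\kappa$ completes the proof.
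\end{proof}

\subsection*{Proof of Theorem \ref{thm:discrete}}

\begin{proof}
As in Theorem \ref{thm:glob}, (c) implies (d), (d) implies (a), and (a) implies (b). Under (c), we also have $ACRT(d_j|d_j)=ACRT(d_j)$. It remains to show that $\Pi=0$ at every $\tau_0$ in each of the two cases. Let $e_k$ be the $k$th coordinate vector, so that $e_k^2=e_k$.

In case \loc, put $\delta_j\eta=\Pi\eta(d_j)-\Pi\eta(d_{j-1})$. At $d_j$, identity \eqref{eq:quad} simplifies to
\begin{align*}
\delta_j(\eta^2)=2\eta(d_{j-1})\,\delta_j\eta .
\end{align*}
For $\eta=e_k$, the factor $2\eta(d_{j-1})$ is $0$ or $2$, so $\delta_je_k=0$. By \eqref{eq:kernel}, $\Pi=0$.

In case \glob, $2B(e_k)=(1-2e_k)\Pi e_k$ is a constant $c$, so $\Pi e_k=c(1-2e_k)$. Since $\int f_0\Pi e_k=0$, either $c=0$ or $f_0(d_k)=1/2$. Thus $\pi(d_k|\tau)=1/2$ throughout the open set where $\nabla\pi(\tau)[e_k]\ne0$. At any point of that set, $-c=\Pi e_k(d_k)=0$, which is a contradiction. So the set is empty.
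\end{proof}

\subsection*{Proof of Theorem \ref{thm:mp}}

\begin{proof}
The sufficiency claim in part (a) is Theorem \ref{thm:loc}(b), applied to $w^\top\tau$ and $w^\top U$. For necessity, fix $\tau^*\in\A^T$ and $e\in\R^T$ with $w^\top e\ne0$. Consider structures with $\tau=\tau^*+e\eta$ and $U=eU_0$, where $\eta$ and $U_0$ are scalar valued. They form a copy of the baseline model, and the rules $\eta\mapsto\pi(\tau^*+e\eta)$ form a flexible class. The target equals $w^\top\tau^{*\prime}(d)+(w^\top e)\E[\eta'(d)|D=d]$. By Theorem \ref{thm:loc}(a), each $\pi\in\cR$ satisfies
\begin{align*}
s(d|\tau^*+e\eta)=s(d|\tau^*)+\kappa_{e,\tau^*}(d)\,\eta'(d).
\end{align*}
Such vectors $e$ include a basis of $\R^T$. Moving along one basis vector at a time shows that $s(d|\tau)$ depends on $\tau$ only through $\tau'(d)$. As a function of $\tau'(d)$, it is continuous, and it is affine on every line that is not orthogonal to $w$. By continuity, it is affine on every line. Hence $s(d|\tau)=a(d)+k(d)^\top\tau'(d)$ for continuous $a$ and $k$.

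Suppose that $k(d^*)$ is not a multiple of $w$. Let $e_1=k(d^*)/|k(d^*)|$, and choose a unit vector $e_2\perp e_1$ with $w^\top e_2\ne0$. Let $\gamma(\theta)=e_1\cos\theta+e_2\sin\theta$. For $v$ on the circle $\R/2\pi\mathbb{Z}$, let $\theta_v$ solve
\begin{align*}
\theta_v'(d)=\exp\{k(d)^\top\gamma(\theta_v(d))\},\qquad\theta_v(d_L)=v,
\end{align*}
and put $\tau_v=\gamma(\theta_v)$. For each $d$, the map $v\mapsto\theta_v(d)$ is a diffeomorphism of the circle. Its derivative $J_v(d)$ satisfies $\partial\log J_v(d)/\partial d=k(d)^\top\tau_v'(d)$.

Among the treated, give $(V,D)$ a density proportional to $\pi(d|0)J_v(d)$, and set $\tau=\tau_V$ and $U=0$. Given $V$, the dose has score $a+k^\top\tau_V'$, so the rule is $\pi$. The dose density is $\pi(\cdot|0)$. Given $D=d$, the angle $\theta_V(d)$ is uniform, so $\Delta Y$ is distributed as $\gamma(\Theta)$ with $\Theta$ uniform.

The same data arise under $\pi$ when treated units have $\tau=0$ and $U=\gamma(\Theta)$. With $U=0$ for untreated units, both structures satisfy parallel trends. The target is zero in the second structure. In the first, its value at $d^*$ is
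\begin{align*}
w^\top\E\Big[(e_2\cos\Theta-e_1\sin\Theta)\,e^{|k(d^*)|\cos\Theta}\Big]=(w^\top e_2)\,\E\big[\cos\Theta\,e^{|k(d^*)|\cos\Theta}\big]\ne0 .
\end{align*}
This contradicts identification. So $k=\kappa w$ for a continuous $\kappa$, which proves part (a).

For part (b), identification in two periods makes $k(d)$ a multiple of two different coordinate vectors, so $k=0$. The converse is the sufficiency claim in part (a) with $\kappa=0$.
\end{proof}

\end{document}
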